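# Whatever the Objective: Sharp Simultaneous Approximation for Deliberation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The organizers of a citizens' assembly must seat its members at discussion tables over $T$ sessions, usually without knowing how much a repeated meeting is worth. Barrett et al. (AAAI 2023) showed that a single schedule can $\Omega(1/\log T)$-approximate all monotone concave valuations of repeated meetings at once. They ruled out ratios above $\mathcal O(\log\log T/\log T)$ for the more general concave coverage problem and conjectured the same barrier for table allocation. We close this gap and prove the conjecture. Call the reciprocal of a solution's simultaneous approximation ratio its *loss*. For both problems, we determine the optimal worst-case loss up to an additive constant. In particular, the optimal ratio is
$$\frac{\ln\ln T+\ln\ln\ln T+2+o(1)}{\ln T}.$$
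Moreover, our deterministic algorithm comes within an additive 30 of the smallest possible loss on *every* instance. It runs in polynomial time when the available sets are listed explicitly, and it makes polynomially many calls to an ILP solver for table allocation. Our impossibility result needs only tables of size three and constraints that keep pairs of participants apart.

## 1 Introduction

How well can one schedule a deliberation without knowing what makes a schedule good? In a citizens' assembly, randomly chosen residents debate a policy question at small tables, and the seating changes from session to session. Organizers want the tables to be diverse and the members to mix. They are less sure how a second conversation between two members compares with a first, or a tenth with a ninth.

Barrett, Gal, Gölz, Hong, and Procaccia [3] formalized this uncertainty. A monotone concave *saturation function* $f$ gives the value $f(m)$ of a pair meeting $m$ times, and the value of a schedule is the sum over all pairs. Their main theorem states that an algorithm called SIMAPPROX approximates all these objectives simultaneously, within a factor of
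$$\frac{1-1/e}{2}\left(\frac1{1+\log_2T}-\frac1T\right), \tag{1}$$
where $T$ is the number of sessions. The theorem holds for the general $f$-MAXCOVERAGE problem, in which one picks $T$ sets, possibly with repetition, from an arbitrary collection.

This leaves three questions open. First, what is the best possible ratio? The impossibility result of Barrett et al. is $\mathcal O(\log\log T/\log T)$, which does not match (1). Second, does any such impossibility hold for seating people at tables? Their hard instances are abstract set systems, and they conjecture that it does. Third, if a particular instance admits a much better solution than the worst case suggests, can we find one?

**Our approach and results.** We answer all three questions. We say that a solution has *loss* $\rho$ if its simultaneous approximation ratio is $1/\rho$. For $T\ge16$, let $w\ge1$ be the solution of $e^w=w\ln T$, and define
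$$\Lambda(T):=\frac{w\ln T}{(1+w)^2}=\frac{e^w}{(1+w)^2}=\frac{\ln T}{\ln\ln T+\ln\ln\ln T+2+o(1)}.$$

We give a deterministic algorithm, LPSIM, whose loss is less than $\Lambda(T)+33$ (Theorem 5.2). Conversely, for every $T\ge16$, we construct a table allocation instance in which all schedules have loss at least $\Lambda(T)-13$ (Theorem 5.3). This improves (1) by a factor of order $\log\log T$, determines the worst-case loss up to an additive constant, and proves the conjecture.

The algorithm also adapts to its input: on every instance, its loss exceeds that of the best solution by less than 30 (Theorem 4.3). For explicitly listed sets, LPSIM runs in polynomial time, and some additive error is unavoidable unless $\mathsf P=\mathsf{NP}$. For table allocation, where even finding one feasible seating is NP-hard [3], it makes polynomially many calls to the integer linear program (ILP) of Barrett et al.

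Because of the additive constants, these bounds are informative only for very large $T$. We therefore begin with a simple greedy algorithm (Proposition 3.2). It uses $T$ ILP calls, already attains the optimal leading term, and has an explicit guarantee for every $T$.

**Related work.** Our starting point is the paper of Barrett et al. [3], whose bounds are, to our knowledge, the best previously known. We take three ideas from it: the reduction to threshold objectives, greedy phases with increasing thresholds, and hard instances made of blocks that trade coverage against variety. Barrett, Verpoort, and Gal [4] later developed a local-search heuristic for table allocation.

For a single saturation function, Barman et al. [1, 2] obtain tight approximation ratios by rounding a linear program, and Fahrbach et al. [7] accelerate this approach. That the linear program is almost exact for large thresholds is known from [2]. We need a rounding that preserves all large thresholds at once. In committee voting, Brill and Peters [5] study simultaneous guarantees for the two extreme objectives, coverage and total approval, together with proportionality.

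Goel and Meyerson [10] give logarithmic simultaneous guarantees for the larger class of symmetric concave objectives over convex domains. They also compute the best simultaneous factor over a polytope by linear programming. Like them, we mix optima of different extreme objectives and impose one constraint per extreme objective. Chakrabarty and Swamy [6] approximate an instance's best simultaneous factor within a multiplicative constant, for norm minimization in load balancing and clustering.

## 2 Model

**The $f$-MAXCOVERAGE problem.** An instance $I$ has a finite ground set $G$, a collection $\mathcal Z$ of subsets of $G$, and an integer $T\ge2$. We write $M:=\max_{S\in\mathcal Z}|S|$ and assume $M\ge1$. Multisets over $\mathcal Z$ are called *selections*, and those of cardinality $T$ are called *solutions*. Let $m_g(Z)$ count the sets in $Z$ that contain $g$. A *saturation function* is a nondecreasing concave $f:\mathbb N\to\mathbb R_{\ge0}$ with $f(0)=0$. It defines the objective $\hat f(Z):=\sum_{g\in G}f(m_g(Z))$.

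The *loss* $\rho(Z)$ of a solution is the least $\rho\ge1$ such that $\rho\cdot\hat f(Z)\ge\hat f(Z')$ for all saturation functions $f$ and all solutions $Z'$. We denote the smallest loss of any solution by $\rho^*(I)$. Polynomial time means polynomial in $|G|$, $|\mathcal Z|$, and $T$.

**Table allocation problem.** Here there are $n$ agents, $k<n$ tables, and $T$ sessions. Each *feature* is a set of agents together with a lower and an upper quota. A *partition* seats the agents at $k$ tables of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ so that every table meets every quota. We assume that a partition exists.

This is the special case of $f$-MAXCOVERAGE in which $G$ consists of all pairs of agents and each partition covers the pairs that share a table. Its solutions are called *schedules*. The ILP of [3, Section 4] finds a partition of maximum weight for any given weights on the pairs.

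**Threshold objectives.** For $x\in\mathbb R^G_{\ge0}$ and real $r\ge0$, let
$$F_r(x):=\sum_{g\in G}\min\{x_g,r\}.$$
We write $F_r(Z)$ for $F_r(m(Z))$ and $\mathrm{OPT}_r$ for its maximum over all solutions. As observed in [3], every saturation function satisfies $f(m)=\sum_{r=1}^T\omega_r\min\{m,r\}$ for $0\le m\le T$. The weights are $\omega_r=2f(r)-f(r-1)-f(r+1)\ge0$ for $r<T$ and $\omega_T=f(T)-f(T-1)\ge0$. Consequently,
$$\rho(Z)=\max_{r\in\{1,\dots,T\}}\frac{\mathrm{OPT}_r}{F_r(Z)}. \tag{2}$$

**Fractional solutions.** Let $P:=T\cdot\mathrm{conv}\{\mathbf 1_S:S\in\mathcal Z\}$ and $V(r):=\max_{x\in P}F_r(x)$. Then $V(r)\ge\mathrm{OPT}_r$. Comparing both sides coordinate by coordinate gives the *mixing inequality*
$$F_r\Big(\sum_iq_ix^i\Big)\ge\sum_iq_iF_{r_i}(x^i)\qquad\text{whenever }q_i\ge0\text{ and }\sum_iq_ir_i\le r. \tag{3}$$
In particular, $F_r(\lambda x)\ge\lambda F_r(x)$ and $F_{\lambda r}(x)\ge\lambda F_r(x)$ for $0\le\lambda\le1$, and $V$ is concave. The function $V$ is also nondecreasing, and
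$$rM\le V(r)\le r|G|\quad(0\le r\le T),\qquad V(r)=TM\quad(r\ge T). \tag{4}$$
The lower bounds in (4) come from taking $T$ copies of a largest set.

## 3 Optimizing Many Thresholds in One Greedy Phase

SIMAPPROX doubles its threshold from one phase to the next. We first show that a phase can serve a far wider range of thresholds. The reason is that a short phase saturates few elements, so its progress can be measured against the optimum for a much larger threshold.

A *greedy step for $F_r$* adds a set with the largest marginal increase in $F_r$. In table allocation, it takes one ILP call. The following lemma adapts the recurrence of Nemhauser, Wolsey, and Fisher [12].

**Lemma 3.1.** *Let $r\ge1$ be an integer and $b\ge1$. Starting from any selection, perform $q$ greedy steps for $F_r$. Every selection $Z$ containing the result satisfies*
$$F_s(Z)\ge\frac{1-e^{-bq/T}}{b}\,V(s)\qquad\text{for all }r\le s\le br.$$

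*Proof.* Let $v$ be the current value of $F_r$, and let $U$ be the set of elements covered at least $r$ times. Then $|U|\le v/r$. If $x\in P$ attains $V(br)$, then
$$\sum_{g\notin U}x_g\ge V(br)-br|U|\ge V(br)-bv.$$
Since $x/T$ is a convex combination of indicator vectors, some $S\in\mathcal Z$ has marginal increase $|S\setminus U|\ge(V(br)-bv)/T$. Each step therefore multiplies $\max\{V(br)-bv,0\}$ by at most $\max\{1-b/T,0\}\le e^{-b/T}$. After $q$ steps, $bv\ge(1-e^{-bq/T})V(br)$. The claim follows from $F_s(Z)\ge v$ and $V(br)\ge V(s)$. □

**Proposition 3.2.** *Let $b\ge2$ be an integer, $J:=\lceil\log_bT\rceil$, and $q:=\lfloor T/J\rfloor$. Perform $q$ greedy steps for each of $F_{b^0},\dots,F_{b^{J-1}}$, and fill the remaining places arbitrarily. The result has simultaneous approximation ratio at least $(1-e^{-bq/T})/b$. For $b=\lceil\ln T/(\ln\ln T)^2\rceil$, this is $(1-o(1))\ln\ln T/\ln T$ as $T\to\infty$.*

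*Proof.* The intervals $[b^j,b^{j+1}]$ for $0\le j<J$ cover $[1,T]$, so Lemma 3.1 and (2) give the bound. For the stated $b$, we have $J=(1+o(1))\ln T/\ln\ln T$ and $bq/T\to0$. The bound is then $(1-o(1))q/T=(1-o(1))/J$. □

For example, with $T=16$ sessions, the choice $b=4$ guarantees a ratio above $0.216$, whereas (1) is below $0.044$.

## 4 Nearly Matching the Best Solution of Every Instance

We now turn to our main algorithm, which tries increasing targets $K$ for the loss. Its key idea is that small and large thresholds are easy for different reasons. Above $K^6$, a fractional solution can be rounded with almost no damage. Below $K^6$, eight greedy phases suffice, and they take up only an $\mathcal O(1/K)$ fraction of the sessions. Giving up such a fraction increases a loss of about $K$ by only an additive constant.

> **Algorithm 1: LPSIM**
>
> 1. Find the least integer $K\ge29$, and a corresponding $x\in P$, such that
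> $$F_r(x)\ge \frac{V(r)}{K-28}\quad\text{for all integers }r\text{ with }K^6\le r\le T. \tag{$*_K$}$$
> 2. If $K\ge T$, return $T$ copies of a largest set.
> 3. Set $b\leftarrow\lfloor K/2\rfloor$ and $q\leftarrow\lceil2T/K\rceil$.
> 4. Build $Z_1$ by performing $q$ greedy steps for each of $F_{b^0},\dots,F_{b^7}$.
> 5. Round $x$ to a selection $Z_2$ by Lemma 4.1, with $T'=T-8q$ and $\delta=K^{-2}$.
> 6. Return $Z_1+Z_2$.

Condition $(*_K)$ is vacuous once $K^6>T$, so Line 1 stops at some $K\le\max\{29,T\}$.

The analysis has three steps. We first round all large thresholds together (Lemma 4.1), then show that the algorithm meets its target $K$ (Lemma 4.2), and finally compare $K$ with the best possible loss (Theorem 4.3).

**Lemma 4.1.** *Let $x\in P$, let $0\le T'\le T$ be an integer, and let $0<\delta<1$. There is a selection $Z$ of cardinality $T'$ such that*
$$F_r(Z)\ge\frac{T'}{T}F_r(x)-4\delta V(r)\qquad\text{for all }\delta^{-3}\le r\le T.$$
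*If $1/\delta$ is an integer and $x/T$ is given as a rational convex combination of indicator vectors, then $Z$ can be found deterministically. The running time and the number of evaluations of $V$ are polynomial in the input size, $T$, and $1/\delta$.*

*Proof sketch.* Sample $T'$ sets from the convex combination. The error at threshold $r$, relative to $V(r)$, is at most $2\delta$ plus a nonnegative quadratic term of expectation $\mathcal O(1/(\delta r))$. These expectations are summable along a geometric grid of thresholds, so one outcome is good for all of them. The full proof is in Appendix A.1. □

**Lemma 4.2.** LPSIM *returns a solution of loss at most $K$.*

*Proof.* If Line 2 returns a solution $Z$, then $F_r(Z)\ge M$ and $\mathrm{OPT}_r\le TM$ for all $r\ge1$. The loss is then at most $T\le K$.

Otherwise $K<T$, so $8q\le16T/K+8\le24T/K<T$. In particular, Line 5 is well defined and $T'/T\ge1-24/K$.

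The factor in Lemma 3.1 decreases in $b$ and increases in $q$. For our parameters, it is thus at least $2(1-1/e)/K>1/K$. Hence $F_r(Z_1)\ge V(r)/K$ for $1\le r\le b^8$. This range includes all $r\le K^6$, because
$$b^4\ge\frac{(K-1)^4}{16}\ge\frac{K^3(K-4)}{16}\ge K^3.$$
For integers $K^6\le r\le T$, Lemma 4.1 and $(*_K)$ yield
$$\frac{F_r(Z_2)}{V(r)}\ge\frac{K-24}{K(K-28)}-\frac4{K^2}=\frac1K+\frac{4}{K(K-28)}-\frac4{K^2}\ge\frac1K.$$
The claim follows from (2). □

**Theorem 4.3.** *On every instance $I$,* LPSIM *returns a solution of loss less than $\rho^*(I)+30$. It is deterministic and runs in polynomial time if $\mathcal Z$ is listed explicitly. For table allocation, it runs in time polynomial in the instance size and $T$, apart from polynomially many ILP calls.*

*Proof.* Let $Z^*$ have loss $\rho^*:=\rho^*(I)$, and put $K_0:=\lceil\rho^*\rceil+29$. Fix an integer $r$ with $K_0^6\le r\le T$. Apply Lemma 4.1 to a maximizer of $F_r$ over $P$, with $T'=T$ and $\delta=K_0^{-2}$. This shows that $\mathrm{OPT}_r\ge(1-4/K_0^2)V(r)$. Therefore
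$$F_r(Z^*)\ge\frac{1-4/K_0^2}{K_0-29}\,V(r)\ge\frac{V(r)}{K_0-28},$$
where the last step uses $4(K_0-28)\le K_0^2$. So $m(Z^*)$ satisfies $(*_{K_0})$, and $K\le K_0<\rho^*+30$. Lemma 4.2 now bounds the loss.

For the running time, introduce variables $y_{g,r}\le\min\{x_g,r\}$. Evaluating $V$ and testing $(*_K)$ then become linear programs over $P$ with polynomially many additional variables and constraints. For explicit $\mathcal Z$, we solve them directly. For table allocation, the ILP optimizes linear functions over the rational polytope $P$. Given such an oracle, one can separate over $P$, and write any rational point of $P$ as a convex combination of vertices, in oracle-polynomial time [11, Chapter 6]. The ellipsoid method thus solves our programs and supplies the input to Lemma 4.1. □

Some additive error is necessary. Feige's construction [8, proof of Theorem 5.3] gives instances in which all sets have size $|G|/T$ and, for any fixed $\varepsilon>0$, it is NP-hard to distinguish two cases: some $T$ sets partition $G$, or no $T$ sets cover more than $(1-1/e+\varepsilon)|G|$ elements. In the first case, $\rho^*(I)=1$. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm guarantees loss $\rho^*(I)+c$ for a constant $c<1/(e-1)$.

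## 5 How Large Can the Optimal Loss Be?

By Lemma 4.2, a worst-case bound for LPSIM only requires a good *fractional* solution. We obtain one by mixing the optima for several thresholds. These thresholds are chosen according to the slopes of $V$, rather than from a fixed geometric sequence.

**Lemma 5.1.** *Let $\kappa\ge4$, and suppose that at least one of the following holds:*

*(a) $T\ge16$ and $\kappa\ge\Lambda(T)+4$;*

*(b) $\kappa\ge\log_\kappa(|G|/M)+4$.*

*Then some $x\in P$ satisfies $F_r(x)\ge V(r)/\kappa$ for all $r\ge1$.*

*Proof sketch.* We bound $V$ from above by a sequence of tangents. Each tangent point is chosen so that the average slope $V(r)/r$ there is a $1/\kappa$ fraction of the previous tangent's slope. By (3), mixing in the optimum for this point keeps pace with the previous tangent, scaled by $1/\kappa$. Summation by parts shows that the mixing weights add up to at most one. The full proof is in Appendix A.2. □

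**Theorem 5.2.** *On every $f$-MAXCOVERAGE instance with $T\ge16$,* LPSIM *has loss less than $\Lambda(T)+33$.*

*Proof.* By Lemma 5.1(a), condition $(*_K)$ can be satisfied for $K=\lceil\Lambda(T)\rceil+32$. Apply Lemma 4.2. □

This bound is tight up to the additive constant, already for table allocation.

**Theorem 5.3.** *For every $T\ge16$, there is a table allocation instance with $T$ sessions in which every schedule has loss at least $\Lambda(T)-13$. All tables have size three, each feature only forbids two agents from sharing a table, and the number of agents is $T^{1+o(1)}$.*

*Proof sketch.* The agents form a sequence of gadgets. In each partition, exactly one gadget is active and can rearrange its agents, while all others must keep a fixed seating. Later gadgets rearrange more agents per session but run out of new pairs sooner. Each gadget is thus best for a different threshold, and a schedule must divide its sessions among them. The full proof is in Appendix A.3. □

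Since $w=\ln\ln T+\ln w=\ln\ln T+\ln\ln\ln T+o(1)$ and $\Lambda(T)=\ln T/(w+2+1/w)$, Theorems 5.2 and 5.3 give the optimal ratio stated in the abstract.

For table allocation, we also get a bound that does not depend on the number of sessions.

**Corollary 5.4.** *For table allocation with $k$ tables and $n\ge2k$ agents,* LPSIM *has loss at most $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$, uniformly in $n$ and $T$. The leading constant is optimal.*

*Proof.* By convexity, every partition covers at least $n(n/k-1)/2$ pairs. Hence $|G|/M\le k(n-1)/(n-k)\le2k$. For any fixed $\varepsilon>0$ and large $k$, Lemma 5.1(b) applies with $\kappa=(1+\varepsilon)\ln k/\ln\ln k$. Lemma 4.2 then bounds the loss by $\lceil\kappa\rceil+28$. The instances of Theorem 5.3 have $k=T^{1+o(1)}$, which gives optimality. □

## 6 Discussion

Not knowing the saturation function costs a factor of $\Lambda(T)\pm\mathcal O(1)$ in the worst case, both for table allocation and for arbitrary set systems. With the appropriate solver, one can also come within an additive constant of whatever a particular instance allows.

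We have not evaluated our algorithms empirically. For assemblies of realistic length, Proposition 3.2 is the relevant guarantee, since a loss of $T$ is trivial to achieve and our additive constants are around 30. It would be interesting to find the best additive constant in Theorem 4.3, which lies between $1/(e-1)$ and 30 unless $\mathsf P=\mathsf{NP}$. In addition, our hard instances use many pairwise conflicts, whereas real assemblies typically balance a handful of demographic attributes. Whether such instances admit better guarantees remains open.

# Appendix

## A Deferred Proofs

### A.1 Simultaneous Rounding (Lemma 4.1)

Assume $\delta^{-3}\le T$, since there is nothing to prove otherwise. Write $x=T\sum_Sp_S\mathbf 1_S$ for a probability distribution $p$, and let $y:=(T'/T)x$. Then
$$\frac{T'}{T}F_r(x)\le F_r(y)\le V(r).$$

**Step 1: A quadratic bound on the error.** Fix $r\in[\delta^{-3},T]$. Let $c_g:=\min\{1,(1-\delta)r/y_g\}$, with $c_g:=1$ if $y_g=0$. The quantity $\mu:=\sum_gc_gy_g=F_{(1-\delta)r}(y)$ satisfies
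$$F_r(y)-\delta V(r)\le(1-\delta)F_r(y)\le\mu\le V(r).$$
For $m\in\mathbb R_{\ge0}^G$, put $\xi_g:=c_g(m_g-y_g)$ and $\xi:=\sum_g\xi_g$. Since $r-c_gy_g\ge\delta r$,
$$\min\{m_g,r\}\ge\min\{c_gm_g,r\}\ge c_gy_g+\min\{\xi_g,\delta r\}\ge c_gy_g+\xi_g-\frac{\xi_g^2}{4\delta r}.$$
The last step follows from $(\xi_g-2\delta r)^2\ge0$. Likewise, $(\xi+2\delta V(r))^2\ge0$ gives $\xi\ge-\delta V(r)-\xi^2/(4\delta V(r))$. Summing over $g$, we obtain
$$F_r(m)\ge F_r(y)-\big(2\delta+Q_r(m)\big)V(r),\quad\text{where}\quad Q_r(m):=\frac{\xi^2}{4\delta V(r)^2}+\frac{\sum_g\xi_g^2}{4\delta rV(r)}. \tag{5}$$

**Step 2: Sampling.** Draw $T'$ sets independently from $p$, and let $m$ be their count vector, so that $\mathbb E[m]=y$. The sum $\sum_gc_gm_g$ consists of $T'$ independent terms in $[0,M]$ and has mean $\mu$. By (4),
$$\mathbb E[\xi^2]\le M\mu\le V(r)^2/r.$$
Each $m_g$ is binomial, so $\sum_g\mathbb E[\xi_g^2]\le\sum_gc_g^2y_g\le\mu\le V(r)$. Together, these bounds give $\mathbb E[Q_r(m)]\le1/(2\delta r)$.

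Consider the grid points $r_j:=\delta^{-3}(1+\delta)^j\le T$ for $j\ge0$, and let $Q:=\sum_jQ_{r_j}$. Then
$$\mathbb E[Q(m)]\le\frac{\delta^2}{2}\cdot\frac{1+\delta}{\delta}\le\delta.$$
Hence some selection $Z$ of $T'$ sets has $Q(m(Z))\le\delta$.

To find it, we use the method of conditional expectations [13]. The grid has $\mathcal O(\delta^{-1}\log T)$ points, and $Q$ is an explicit quadratic polynomial. Its expectation, conditioned on any initial draws, can thus be computed from the first two moments of a single draw. We fix the draws one at a time, never increasing this expectation.

**Step 3: All thresholds.** Each $Q_{r_j}$ is nonnegative, so $Q_{r_j}(m(Z))\le\delta$ for every $j$. Given $r\in[\delta^{-3},T]$, choose $j$ with $r_j\le r<(1+\delta)r_j$. Then $F_r(y)\le(1+\delta)F_{r_j}(y)\le F_{r_j}(y)+\delta V(r)$. By (5),
$$F_r(Z)\ge F_{r_j}(Z)\ge F_{r_j}(y)-3\delta V(r)\ge F_r(y)-4\delta V(r)\ge\frac{T'}{T}F_r(x)-4\delta V(r).\qquad\square$$

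### A.2 Fractional Solutions (Lemma 5.1)

We first isolate the inequality from which the function $\Lambda$ arises.

**Lemma A.1.** *Let $T\ge16$ and $\kappa\ge\max\{\Lambda(T),1\}$. For all $\theta,\eta\in(0,1]$,*
$$(1-\theta)(1-\eta)\le\frac{w}{(1+w)^2}\,\ln\frac{\kappa}{\theta\eta}.$$

*Proof.* Let $t:=\sqrt{\theta\eta}$ and $D:=(1+w)^2/w$. Since $(1-\theta)(1-\eta)\le(1-t)^2$, it suffices to show that
$$\psi(t):=\ln\kappa-2\ln t-D(1-t)^2\ge0\qquad\text{on }(0,1].$$
The derivative $\psi'(t)=\frac2t\big(Dt(1-t)-1\big)$ is nonnegative exactly on $[\frac1{1+w},\frac w{1+w}]$. The minimum of $\psi$ is therefore attained at $\frac1{1+w}$ or at $1$. At these points,
$$\psi\big(\tfrac1{1+w}\big)=\ln\kappa+2\ln(1+w)-w=\ln\frac{\kappa}{\Lambda(T)}\ge0,\qquad\psi(1)=\ln\kappa\ge0.\qquad\square$$

We now prove Lemma 5.1.

**Step 1: Choosing the thresholds.** Set $R_0:=1$. Given $R_i$, let $V_i:=V(R_i)$, and let $\lambda_i\ge0$ be the right derivative of $V$ at $R_i$. By concavity, $\lambda_i\le V_i/R_i$. If $\lambda_i=0$, stop and set $h:=i$. Otherwise, choose $R_{i+1}>R_i$ with
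$$\frac{V_{i+1}}{R_{i+1}}=\frac{\lambda_i}{\kappa}. \tag{6}$$
Such a point exists because $V(r)/r$ is continuous for $r>0$ and tends to zero. Equation (6) implies $R_{i+1}\ge\kappa V_i/\lambda_i\ge\kappa R_i$. Since $V$ is constant from $T$ on, the process stops.

If $h=0$, then $V$ is constant on $[1,\infty)$, and a maximizer of $F_1$ proves the lemma. Assume from now on that $h\ge1$, and note that $R_{h-1}<T$.

Define $\theta_i:=\lambda_iR_i/V_i$ and $B_i:=(1-\theta_i)V_i\in[0,V_i]$. The tangent $L_i(r):=B_i+\lambda_ir$ lies above $V$ and touches it at $R_i$. For $1\le i\le h$, we have $\lambda_{i-1}=\kappa V_i/R_i$ and $\lambda_i\le V_i/R_i$, so
$$\lambda_{i-1}-\lambda_i\ge(\kappa-1)V_i/R_i>0. \tag{7}$$
Thus $L_{i-1}$ and $L_i$ cross at a single point,
$$z_i=\frac{B_i-B_{i-1}}{\lambda_{i-1}-\lambda_i}.$$
This point lies in $[R_{i-1},R_i]$, because $L_{i-1}\le L_i$ at $R_{i-1}$ and $L_{i-1}\ge L_i$ at $R_i$. Setting $z_0:=1$, we have $z_0\le z_1\le\dots\le z_h$.

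**Step 2: The mixture.** Let $x^i\in P$ attain $V_i$. Define the weights $p_0:=1/\kappa$ and $p_i:=(z_i-z_{i-1})/R_i$ for $1\le i\le h$. Let $\bar x:=\sum_ip_ix^i$.

Suppose that $z_j\le r\le z_{j+1}$ for some $0\le j<h$. Put $q_i:=p_i$ for $i\le j$, put $q_{j+1}:=(r-z_j)/R_{j+1}\le p_{j+1}$, and set all other $q_i$ to zero. Then $\sum_iq_iR_i=1/\kappa+r-1\le r$. By monotonicity, (3), and (6),
$$F_r(\bar x)\ge\sum_iq_iV_i=\frac1\kappa\Big(V_0+\sum_{i=1}^j\lambda_{i-1}(z_i-z_{i-1})+\lambda_j(r-z_j)\Big)=\frac{L_j(r)}{\kappa}\ge\frac{V(r)}\kappa.$$
For $r\ge z_h$, we use that $L_h$ is constant:
$$F_r(\bar x)\ge F_{z_h}(\bar x)\ge\frac{L_{h-1}(z_h)}{\kappa}=\frac{L_h(r)}{\kappa}\ge\frac{V(r)}{\kappa}.$$
It remains to show that $W:=\sum_ip_i\le1$. Then $x:=\bar x+(1-W)x^0$ lies in $P$ and proves the lemma.

**Step 3: Bounding the total weight.** For $i\ge1$, inequality (7) gives
$$p_i\le\frac{z_i}{R_i}\le\frac{B_i-B_{i-1}}{(\kappa-1)V_i}.$$
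Let $\eta_i:=V_i/V_{i+1}$ for $i<h$, and note that $\theta_i,\eta_i\in(0,1]$ for these $i$. Summation by parts yields
$$\sum_{i=1}^h\frac{B_i-B_{i-1}}{V_i}=\frac{B_h}{V_h}-\frac{B_0}{V_0}+\sum_{i=0}^{h-1}(1-\theta_i)(1-\eta_i)\le2+\Sigma,$$
where $\Sigma:=\sum_{i=0}^{h-2}(1-\theta_i)(1-\eta_i)$. Hence $W\le(3+\Sigma)/(\kappa-1)$, and it suffices to prove that $\Sigma\le\kappa-4$.

In case (a), equation (6) gives $R_{i+1}/R_i=\kappa/(\theta_i\eta_i)$. By Lemma A.1,
$$\Sigma\le\frac{w}{(1+w)^2}\sum_{i=0}^{h-2}\ln\frac{R_{i+1}}{R_i}=\frac{w\ln R_{h-1}}{(1+w)^2}\le\Lambda(T)\le\kappa-4.$$

In case (b), equation (6) shows that $V_i/R_i$ drops by a factor of at least $\kappa$ in each step. By (4), it is at most $|G|$ for $i=0$ and at least $M$ for $i=h-1$. Thus $\Sigma\le h-1\le\log_\kappa(|G|/M)\le\kappa-4$. □

### A.3 Lower Bound for Table Allocation (Theorem 5.3)

Write $\Lambda=\Lambda(T)$. If $\Lambda\le14$, the bound holds for any instance, such as three agents at one table. We therefore assume $\Lambda>14$.

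**Step 1: Parameters.** Set
$$a:=1+w,\qquad\theta:=1/a\le\tfrac12,\qquad b:=e^w=\Lambda a^2,\qquad\gamma:=1+1/\Lambda,\qquad h:=\lfloor\log_bT\rfloor-2.$$
Since $\log_bT=(\ln T)/w=\Lambda/(1-\theta)^2$,
$$h\ge\frac{\Lambda-3}{(1-\theta)^2}\qquad\text{and}\qquad b^h\le\frac{T}{b^2}. \tag{8}$$
For $1\le i\le h$, let
$$r_i:=\lceil b^i\rceil,\qquad d_i:=\lfloor T/r_i\rfloor,\qquad s_i:=2\lceil Ta^i\rceil.$$
Using $T\ge b\ge4\Lambda$ and (8), we get
$$b^i\le r_i\le\gamma b^i\le T/\Lambda,\qquad2Ta^i\le s_i\le2\gamma Ta^i,\qquad(1-1/\Lambda)T\le d_ir_i\le T. \tag{9}$$
In particular, $1\le d_i\le T/b^i$ and $2d_i\le s_i$.

**Step 2: The instance.** There are three special agents $\mathsf u_*,\mathsf v_*,\mathsf c_*$. For each $1\le i\le h$, *gadget* $i$ consists of the agents $\mathsf u^i_t,\mathsf v^i_t,\mathsf c^i_t$ for $1\le t\le s_i$. We write $\mathsf c^i_0:=\mathsf c_*$ and read the subscripts of $\mathsf v^i$ modulo $s_i$. There are $k:=1+\sum_is_i$ tables, each with three seats. Since $2T\le k\le1+4\gamma Ta^h$ and $a^h\le T^{\ln(1+w)/w}$, the number of agents is $3k=T^{1+o(1)}$.

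For each gadget $i$, we designate three kinds of triples:

- *resting* triples $\{\mathsf u^i_t,\mathsf v^i_t,\mathsf c^i_t\}$, for $1\le t\le s_i$;
- *mixing* triples $\{\mathsf u^i_t,\mathsf v^i_{t+2\sigma},\mathsf c^i_{t-1}\}$, for $1\le t\le s_i$ and $0\le\sigma<d_i$;
- the *closing* triple $\{\mathsf u_*,\mathsf v_*,\mathsf c^i_{s_i}\}$.

The $\mathsf c$-agents pass a binary choice along the gadget, much like the truth-setting components in the hardness proof for three-dimensional matching [9].

Call two agents *compatible* if they lie in a common designated triple. For each incompatible pair, create a feature consisting of these two agents, with lower quota $0$ and upper quota $1$.

**Lemma A.2.** *In every partition, exactly one gadget is* active, *meaning that its closing triple is a table. All $\mathsf u$-agents of the active gadget sit in mixing triples, and all other gadgets are seated in resting triples.*

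*Proof.* We first show that every table is a designated triple. Its agents are pairwise compatible, so it has one $\mathsf u$-agent, one $\mathsf v$-agent, and one $\mathsf c$-agent. If it contains $\mathsf u_*$, it is a closing triple. Otherwise, it contains some $\mathsf u^i_t$, some $\mathsf v^i_{t+2\sigma}$ with $0\le\sigma<d_i$, and either $\mathsf c^i_{t-1}$ or $\mathsf c^i_t$.

With $\mathsf c^i_{t-1}$, the table is a mixing triple. For the other case, note that every $\mathsf v$-agent of gadget $i$ compatible with $\mathsf c^i_t$ is either $\mathsf v^i_t$ or of the form $\mathsf v^i_{t+1+2\sigma'}$. Since $s_i$ is even, parity forces $\mathsf v^i_t$, and the table is a resting triple.

The agent $\mathsf u_*$ therefore sits in the closing triple of exactly one gadget $i$. As $\mathsf c^i_{s_i}$ is taken, $\mathsf u^i_{s_i}$ must sit in a mixing triple. This takes $\mathsf c^i_{s_i-1}$, and by downward induction every $\mathsf u^i_t$ sits in a mixing triple.

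For $j\ne i$, the only triple left for $\mathsf c^j_{s_j}$ is its resting triple. This takes $\mathsf u^j_{s_j}$, which leaves only the resting triple for $\mathsf c^j_{s_j-1}$. Downward induction completes the proof. □

Conversely, for every $i$ and $0\le\sigma<d_i$, we obtain a partition $S_{i,\sigma}$. It consists of the closing triple of gadget $i$, its mixing triples with offset $\sigma$, and the resting triples of all other gadgets.

The *mobile pairs* of gadget $i$ are the pairs $\{\mathsf u^i_t,\mathsf v^i_{t+2\sigma}\}$ and $\{\mathsf c^i_{t-1},\mathsf v^i_{t+2\sigma}\}$. Since $2d_i\le s_i$, there are exactly $2s_id_i$ of them. Let $\Phi$ contain all pairs within resting or closing triples, as well as the pairs $\{\mathsf u^i_t,\mathsf c^i_{t-1}\}$. Then
$$|\Phi|\le7\sum_is_i\le28\gamma Ta^h.$$
By Lemma A.2, the pairs outside $\Phi$ that meet in a session are mobile pairs of the active gadget $i$, and there are at most $2s_i$ of them.

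**Step 3: No schedule serves all thresholds.** Fix $1\le j\le h$. Using each $S_{j,\sigma}$ for $r_j$ sessions takes at most $T$ sessions, and it makes every mobile pair of gadget $j$ meet $r_j$ times. By (9),
$$\mathrm{OPT}_{r_j}\ge2s_jd_jr_j\ge(1-1/\Lambda)\cdot4T^2a^j. \tag{10}$$

Now consider any schedule $Z$, and let $p_i$ be the fraction of its sessions in which gadget $i$ is active. For gadgets $i\le j$, we count all meetings of mobile pairs outside $\Phi$. Every other pair that meets contributes at most $r_j$. Therefore
$$F_{r_j}(Z)\le\sum_{i\le j}2s_ip_iT+r_j\sum_{i>j}2s_id_i+r_j|\Phi|.$$
We bound the three terms using (8), (9), and $a/b=\theta/\Lambda$:
$$\begin{aligned}
\sum_{i\le j}2s_ip_iT&\le4\gamma T^2a^j\sum_{i\le j}p_i\theta^{j-i},\\
r_j\sum_{i>j}2s_id_i&\le4\gamma^2T^2a^j\sum_{i>j}(a/b)^{i-j}\le4\gamma^2T^2a^j\cdot\frac{\theta}{\Lambda-1},\\
r_j|\Phi|&\le28\gamma^2Tb^ja^h\le28\gamma^2Ta^jb^h\le4\gamma^2T^2a^j\cdot\frac7{\Lambda^2}.
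\end{aligned}$$
Since $\sum_ip_i=1$, the average of $\sum_{i\le j}p_i\theta^{j-i}$ over $j=1,\dots,h$ is at most $\frac1{h(1-\theta)}$. By (8), this is at most $\frac{1-\theta}{\Lambda-3}$. Choose a $j$ whose sum does not exceed the average. Together with (10),
$$\frac{F_{r_j}(Z)}{\mathrm{OPT}_{r_j}}\le\frac{\gamma^2}{1-1/\Lambda}\left(\frac{1-\theta}{\Lambda-3}+\frac\theta{\Lambda-1}+\frac7{\Lambda^2}\right)\le\frac{\gamma^2(1+7/\Lambda)}{(1-1/\Lambda)(\Lambda-3)}.$$
Taking reciprocals, we conclude that
$$\rho(Z)\ge\Lambda\Big(1-\frac3\Lambda\Big)\Big(1-\frac1\Lambda\Big)\Big(1-\frac2\Lambda\Big)\Big(1-\frac7\Lambda\Big)\ge\Lambda-13.\qquad\square$$
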